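# A non-linear random map that beats every random projection for linear classification of many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the dimension of data can be reduced, by a map chosen before any data are seen, if a linear classifier must afterwards distinguish $m$ classes. For $c$-separated Gaussian classes, random projection needs of the order of $\log m/\log(1+c^2)$ dimensions, and no linear map does better. We show that this is not the limit of non-adaptive dimensionality reduction. For well-separated classes we construct non-linear random maps for which $O(1+\log m/c)$ dimensions suffice, as do $O(1+\log m\log\log m/c^2)$. The classifier uses only the class means of the mapped training data, and the guarantee is distribution-free. We also prove lower bounds that hold for every measurable map. For weakly separated classes they show that random projection is optimal up to a factor $\log(\log m/c^2)$. For well-separated classes they show that the dimension required is polynomially related to $\log m/c^2$, up to factors of $\log\log m$.

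## 1. Introduction

Non-adaptive dimensionality reduction lets data be compressed before anyone knows which classes will have to be told apart. The standard method is random projection. Durrant and Kabán [1, 2] observed that a classifier depends on only a few of the distances in a data set, and that for Fisher's Linear Discriminant (FLD) their number is governed by the number of classes $m$. They showed that a projection dimension logarithmic in $m$ suffices, whatever the size of the training set.

Here we ask whether the dimension used by random projection is really needed to preserve these distances. If all distances must be preserved to within $1\pm\epsilon$, non-linear maps give no advantage in order of magnitude [3, 4]. We show that classification is different. With $k$ dimensions and a large class separation $c$, a linear map supports at most $c^{O(k)}$ classes. We give a non-linear map, equally ignorant of the data, that supports $e^{\Omega(ck)}$ classes with a classifier that is still linear. We also show that no comparable gain is possible for weakly separated classes.

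Earlier analyses of compressive classification, such as [1, 2, 5, 6], concern linear maps. Among non-linear maps, binary sketches [7] use at least of the order of $\log m$ coordinates. A single locality-sensitive hash [8], with its values placed on a circle, separates $e^{\Theta(c^2)}$ classes in two dimensions. The difficulty is to make such gains add up over many dimensions, because one failed hash produces a linear score large enough to swamp all the others. The retrieval embeddings of [9] are fitted to the data. Lower bounds for non-linear representations by halfspaces [10, 11, 12] concern binary labels and do not quantify the trade-off between $m$, $c$ and $k$. To our knowledge, neither the upper nor the lower bounds below were known.

Several ingredients are borrowed. Our map uses the Poisson sampling scheme of Li and El Gamal [13], the gap between the first two random clocks as in Miller, Peng and Xu [14], and the fact that trees fit in the hyperbolic plane [15, 16]. The lower bounds use hypercontractivity, in the spirit of lower bounds for hashing [17]. They also use the random order and random threshold of Calinescu, Karloff and Rabani [18], and a form of the rectangle method [19] based on the bracketing theorem of [20].

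### 1.1. The supervised learning problem

We are given training points in $\mathbb{R}^d$ with labels in $\{1,\dots,m\}$, at least one for each label, and a query point $x_q$ with unknown label $y$. All points pass through a random measurable map $g:\mathbb{R}^d\to\mathbb{R}^k$ drawn independently of them. A *linear classifier* has the form $h(w)=\arg\max_j f_j(w)$, where $f_1,\dots,f_m$ are affine functions on $\mathbb{R}^k$. Multi-class FLD is an example. Ties count as errors.

Our benchmark consists of equally likely classes $\mathcal N(\mu_j,I_d)$ that are $c$-*separated* in the sense of Dasgupta [21]: $\|\mu_i-\mu_j\|\geq c\sqrt d$ for $i\neq j$. Let $k^*(m,c)$ be the least $k$ such that, for all sufficiently large $d$, some random map $g:\mathbb{R}^d\to\mathbb{R}^k$ satisfies

$$\mathrm E_g\inf_{h\text{ linear}}\Pr[h(g(x_q))\neq y]\leq \tfrac1{10}\quad\text{for every $c$-separated choice of means.}\tag{1.1}$$

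Define $k_{\rm lin}(m,c)$ in the same way with $g$ required to be linear. Because of the infimum, lower bounds on these quantities apply to every training method and every sample size.

All our lower bounds use independent means $\mu_j\sim\mathcal N(0,c^2I_d)$, which are $c$-separated with probability tending to one as $d\to\infty$. Averaging (1.1) over these means and fixing a realisation of $g$ gives a deterministic map with

$$\mathrm E_{\mu_1,\dots,\mu_m}\inf_{h\text{ linear}}\Pr[h(g(x_q))\neq y]\leq\tfrac19.\tag{1.2}$$

Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line.

### 1.2. Random projection

The behaviour of linear maps follows from known arguments, which we record for comparison.

**Lemma 1.1.** *For $m\geq2$, $k_{\rm lin}(m,c)$ is within an absolute constant factor of $1+\log m/\log(1+c^2)$.*

*Proof.* Let $R$ be a random projection with orthonormal rows, and classify by the nearest projected mean. Class $j$ is preferred to class $y$ with probability at most $\exp(-\|R(\mu_j-\mu_y)\|^2/8)$. As in [1], the expectation of this is at most $(1+c^2/4)^{-k/2}+o(1)$ as $d\to\infty$. A union bound gives the upper estimate.

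For the lower estimate, let a linear map $R$ satisfy (1.2). Then

$$I(y;Rx_q\mid\mu_1,\dots,\mu_m)\leq I(\mu_y;Rx_q)\leq\tfrac k2\log(1+c^2).$$

By Fano's inequality the left side is at least $\frac89\log m-0.35$, since the binary entropy of $1/9$ is less than $0.35$. □

*Table 1: Notation*

| Quantity | Symbol |
|---|---|
| Data dimension, reduced dimension | $d$, $k$ |
| Number of classes | $m$ |
| Separation of Gaussian classes | $c$ |
| Ratio of between-class to within-class distances | $\gamma$ |
| Mean of the mapped training points of class $j$ | $\hat\mu_j\in\mathbb{R}^k$ |
| Standard Gaussian measure on $\mathbb{R}^d$ and its density | $\nu$, $\varphi$ |
| Standard normal distribution function | $\Phi$ |

## 2. Results

Our main theorem bounds the error of a class-mean classifier, on average over the map. Let $k$ be a multiple of 3, and let $J$ be the $k\times k$ block-diagonal matrix with blocks

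$$J_0=\begin{pmatrix}0&0&1\\0&-2&0\\1&0&0\end{pmatrix}.$$

The classifier is $\hat h(w)=\arg\min_j\hat\mu_j^TJw$.

**Theorem 2.1.** *Let $r>0$ and $\gamma\geq1200$. There are random maps $g:\mathbb{R}^d\to\mathbb{R}^k$ with the following properties. Suppose that $x_q$ is within distance $r$ of the training points of its own class, and at distance at least $\gamma r$ from all other training points.*

*(a) For a map depending only on $d,k,r,\gamma$, and for any number of training points,*

$$\Pr_g[\hat h(g(x_q))\neq y]\leq m\,e^{-k\gamma/1200}+e^{-k/24}+\min\left\{4e^{-\gamma/48},\ \exp\left(-ke^{-\gamma/16}\right)\right\}.\tag{2.1}$$

*(b) Let $2\leq\eta\leq(\gamma/120)^2$. For a map depending only on $d,k,r,\gamma,\eta$, and with one training point used from each class,*

$$\Pr_g[\hat h(g(x_q))\neq y]\leq m\exp\left(-\frac{k(\gamma/120)^2}{\eta}\right)+e^{-k/24}+2ke^{-\eta}.\tag{2.2}$$

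For fixed $\gamma$, part (a) gives an error that decays exponentially in $k$ even when there are $e^{k\gamma/2400}$ classes. The next theorem translates this to the Gaussian benchmark and limits what any map can achieve.

**Theorem 2.2.** *There are absolute constants $m_0$ and $C$ such that the following hold for $m\geq m_0$, where $\Lambda=\log m/c^2$.*

*(a) If $m^{-1/50}\leq c\leq1/2$, then*

$$\frac{\Lambda}{C\log\Lambda}\leq k^*(m,c)\leq k_{\rm lin}(m,c)\leq C\Lambda .$$

*(b) If $c\geq1/2$, then*

$$\sqrt{\frac{\Lambda}{C\log\log m}}\leq k^*(m,c)\leq C\Big(1+\Lambda\min\{c,\ \log(2+\Lambda)\}\Big).$$

#### 2.0.1. Remark

For a fixed large $c$ and $m\to\infty$, part (b) replaces the factor $1/\log c$ of Lemma 1.1 by $1/c$. It also locates the point at which a bounded number of dimensions becomes enough. This happens if $c^2=\Omega(\log m)$, and only if $c^2=\Omega(\log m/\log\log m)$. Away from that point the two sides of (b) differ by about a square, and we have not closed this gap.

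### 2.1. Structure of paper

Section 2.2 constructs a map into three dimensions and describes its effect on near and far pairs of points. Section 2.3 combines independent copies to prove Theorem 2.1. Section 2.4 reduces the lower bounds to a question about small halfspaces. We treat that question for weak separation in Section 2.5 and for arbitrary separation in Section 2.6. Section 2.7 completes the proof of Theorem 2.2. The appendix contains the proof of the reduction and the standard results that we use.

### 2.2. A map into three dimensions

We cut the data space into random cells and give each cell a random address in $[0,1]$. A point reports the address of its cell, together with a weight that is exponentially large when the point lies deep inside the cell. Two nearby points may have different addresses, but then both are usually close to a cell boundary, so their disagreement carries little weight.

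Fix $L\geq25$ such that $\delta:=\sqrt{8L}/\gamma\leq1/10$, and put

$$\eta=\frac1{72\delta^2}=\frac{\gamma^2}{576L}.\tag{2.3}$$

Rescale the data so that $r=\delta$, and hence $\gamma r=\sqrt{8L}$.

Let $(p_i,\tau_i,a_i)$ be the points of a Poisson process on $\mathbb{R}^d\times(0,\infty)\times[0,1]$ with Lebesgue intensity. For $x\in\mathbb{R}^d$ define the *clocks*

$$T_i(x)=\tau_i/\varphi(p_i-x).$$

For fixed $x$, the mapping theorem shows that the clocks form a unit-rate Poisson process on $(0,\infty)$, with independent marks $p_i-x\sim\mathcal N(0,I_d)$. Let $i_1(x)$ and $i_2(x)$ index the smallest and second smallest clocks. Set

$$s(x)=\min\left\{1,\ \log_2\frac{T_{i_2(x)}(x)}{T_{i_1(x)}(x)}\right\},\qquad\omega(x)=e^{2Ls(x)},\qquad a(x)=a_{i_1(x)}.$$

The ratio of the first arrival time to the second is uniform on $(0,1)$, so $\Pr[s(x)=1]=1/2$. Define

$$G(x)=\left(\omega,\ \omega a,\ \omega a^2+1/\omega\right)^T,$$

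with $G(x)=0$ on the null event that the indices are undefined. Using primes for quantities evaluated at $x'$, we have

$$B(x,x'):=G(x)^TJ_0G(x')=\omega\omega'(a-a')^2+\frac\omega{\omega'}+\frac{\omega'}\omega.\tag{2.4}$$

This is $2\cosh$ of the hyperbolic distance between $(a,1/\omega)$ and $(a',1/\omega')$ in the upper half-plane. It always satisfies $0\leq B\leq3e^{4L}$.

**Lemma 2.3 (Near pairs).** *If $\|x-x'\|\leq\delta$, then $\Pr[B(x,x')>3e^L]\leq4e^{-\eta}$.*

*Proof.* Put

$$D_i=\log T_i(x')-\log T_i(x)=\langle p_i-x,x-x'\rangle+\tfrac12\|x-x'\|^2.$$

For $i=i_1(x)$ or $i=i_2(x)$, the vector $p_i-x$ is standard Gaussian. Since $\frac14\log2-\frac12\delta^2\geq\frac16$,

$$\Pr\left[|D_i|>\tfrac14\log2\right]\leq2\Phi\left(-\tfrac1{6\delta}\right)\leq e^{-\eta}.$$

By symmetry the same holds for $i_1(x')$ and $i_2(x')$. Suppose that $|D_i|\leq\frac14\log2$ for all four indices, and write $i=i_1(x)$, $i'=i_1(x')$.

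If $i\neq i'$, then

$$(s+s')\log2\leq\log\frac{T_{i'}(x)}{T_i(x)}+\log\frac{T_i(x')}{T_{i'}(x')}=D_i-D_{i'}\leq\tfrac12\log2 .$$

Thus $\omega\omega'\leq e^L$, and each term of (2.4) is at most $e^L$.

If $i=i'$, the first term of (2.4) vanishes. With $j=i_2(x)$,

$$\log\frac{T_{i_2(x')}(x')}{T_i(x')}\leq\log\frac{T_j(x')}{T_i(x')}=\log\frac{T_j(x)}{T_i(x)}+D_j-D_i .$$

Hence $s'\leq s+\frac12$, and symmetrically $s\leq s'+\frac12$. The two remaining terms are therefore at most $e^L$. □

**Lemma 2.4 (Far pairs).** *If $\|x-x'\|\geq\sqrt{8L}$ and $\theta=6e^L$, then*

$$\mathrm E\exp\big(L\,\mathbf 1\{s(x)=1\}-B(x,x')/\theta\big)\leq7.5 .$$

*Proof.* The event $s(x)<1$ contributes at most $1/2$.

The points $p_{i_1(x)}$ and $p_{i_1(x')}$ have laws $\mathcal N(x,I_d)$ and $\mathcal N(x',I_d)$. By the coupling inequality they coincide with probability at most $2\Phi(-\|x-x'\|/2)\leq e^{-L}$. So the event $i_1(x)=i_1(x')$ contributes at most $1$.

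On the remaining event, condition on all the $p_i$ and $\tau_i$. Then $a$ and $a'$ are independent and uniform on $[0,1]$. The arithmetic–geometric mean inequality, applied to the first two terms of (2.4), gives $B\geq2e^{2L}|a-a'|$. This event therefore contributes at most

$$e^L\,\mathrm E\exp\left(-e^L|a-a'|/3\right)\leq6 .\qquad\square$$

### 2.3. Bound on the error in the mapped space

*Proof (of Theorem 2.1).* For (a) take $L=\gamma/48$, so that $\eta=4L$. For (b) define $L$ by (2.3). In both cases $L\geq25$ and $\delta\leq1/10$.

Let $g$ consist of $n=k/3$ independent copies of $G$, which we call blocks. The score $S_j=\hat\mu_j^TJg(x_q)$ is the average of $\sum_{l=1}^nB_l(x_q,x')$ over the training points $x'$ of class $j$. Let $Q$ be the number of blocks in which $s(x_q)=1$. An error requires one of the following events:

1. $Q<n/4$;
2. $Q\geq n/4$ and $S_j\leq n\theta$ for some $j\neq y$;
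3. $S_y>n\theta$.

By Hoeffding's inequality, the first has probability at most $e^{-n/8}=e^{-k/24}$.

For the second, fix $j\neq y$. Jensen's inequality over the training points of class $j$, independence of the blocks, and Lemma 2.4 give $\mathrm Ee^{LQ-S_j/\theta}\leq7.5^n$. By Markov's inequality and $L\geq25$,

$$\Pr[Q\geq n/4,\ S_j\leq n\theta]\leq\left(7.5\,e^{1-L/4}\right)^n\leq e^{-nL/8}=e^{-kL/24}.$$

Summing over $j$ gives at most the first term of (2.1) or (2.2).

For the third, let $U_l$ be the fraction of training points $x'$ of class $y$ with $B_l(x_q,x')>3e^L$. The $U_l$ are independent, lie in $[0,1]$, and have mean at most $4e^{-\eta}$ by Lemma 2.3. Moreover,

$$S_y\leq3ne^L+3e^{4L}\sum_lU_l .$$

So $S_y>n\theta$ implies $\sum_lU_l>ne^{-3L}$.

In case (a) this sum has mean at most $4ne^{-4L}$. Markov's inequality bounds the probability by $4e^{-L}$, and Chernoff's inequality bounds it by

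$$\left(4e^{1-L}\right)^{ne^{-3L}}\leq\exp\left(-ke^{-3L}\right).$$

In case (b) each $U_l$ is $0$ or $1$, so the probability is at most $4ne^{-\eta}\leq2ke^{-\eta}$. □

### 2.4. From classifiers to small halfspaces

We now turn to lower bounds. In the setting of (1.2), write $\mu_j=cu_j$ and divide the data by $\sqrt{1+c^2}$. The $u_j$ are then independent with law $\nu$, and class $j$ has law $\nu_{u_j}$, where

$$\nu_u=\mathcal N\big(\rho u,(1-\rho^2)I_d\big),\qquad\rho=\frac c{\sqrt{1+c^2}}.$$

Note that $\mathrm E_u\nu_u=\nu$. Say that a family $\mathcal H$ of sets is $\alpha$-*isolating* if

$$\Pr_{u\sim\nu}\left[\exists H\in\mathcal H:\ \nu_u(H)>\tfrac12,\ \nu(H)\leq\alpha\right]\geq\tfrac12.\tag{2.5}$$

**Lemma 2.5.** *Suppose that $g$ satisfies (1.2), $m\geq m_0$ and $k\leq m^{1/20}$. Then there is a measurable map $\tilde g:\mathbb{R}^d\to\mathbb{R}^{k+1}$ such that the preimages under $\tilde g$ of open halfspaces form an $m^{-1/20}$-isolating family.*

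The proof, given in the appendix, has to allow for each $f_j$ depending on all the class means.

When studying an isolating family we may discard the sets with $\nu(H)>\alpha$. We may also take the family to be countable, because $L^1(\nu)$ is separable and $\nu_u\ll\nu$.

### 2.5. Lower bound for weakly separated classes

**Lemma 2.6.** *Let $c\leq1/2$. If the preimages of open halfspaces under a measurable map into $\mathbb{R}^{k+1}$ are $\alpha$-isolating, then*

$$\log(1/\alpha)\leq C\big(1+c^2k\log(2k)\big).$$

*Proof.* Choose $H_u$ measurably as in (2.5), with $H_u=\emptyset$ when no such set exists. Let $z,v,\xi$ be independent with law $\nu$, let $b=\sqrt2\rho$, and put

$$u=\frac{z+v}{\sqrt2},\qquad x=bz+\sqrt{1-b^2}\,\xi,\qquad x'=b(z-v)+\sqrt{1-2b^2}\,\xi .$$

Here $2b^2\leq4/5$. Given $u$, the point $x$ has law $\nu_u$, whereas $x'$ has law $\nu$. Given $z$, the two points have the same law, which we call $P_z$. We will use this to show that $x'$ cannot avoid $H_u$ too often.

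Given $z$, the vectors $x$ and $u$ are independent. Hence $\mathrm EP_z(H_u)=\Pr[x\in H_u]\geq1/4$, and so

$$\Pr\left[P_z(H_u)\geq\tfrac18\right]\geq\tfrac18.\tag{2.6}$$

Fix $z$. By Lemma A.3 there is a family $\mathcal A_z$ of at most $e^K$ sets, where $K=Ck\log(2k)$, with two properties. Each member has $P_z$-measure at least $1/16$, and every halfspace preimage of $P_z$-measure at least $1/8$ contains a member.

For $A\in\mathcal A_z$ let $\Psi_A(v)=\Phi^{-1}\big(\Pr[x'\in A\mid z,v]\big)$. By Lemma A.2(i) this function is either identically $+\infty$ or Lipschitz with constant $b/\sqrt{1-2b^2}\leq4c$. Since $\mathrm E_v\Phi(\Psi_A)\geq1/16$ and $\Phi(-2)<1/32$, the set $\{\Psi_A\geq-2\}$ has measure at least $\Phi(-2)$. Gaussian isoperimetry gives

$$\Pr_v\left[\Psi_A(v)<-2-4c(t+2)\right]\leq\Phi(-t)\leq e^{-t^2/2}.$$

Take $t=\sqrt{2K+6}$. The probability that this event occurs for some $A\in\mathcal A_z$ is at most $e^{-3}<1/16$.

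Combining this with (2.6), with probability at least $1/16$ the set $H_u$ contains some $A$ with $\Psi_A(v)\geq-2-4c(t+2)$. Therefore

$$\alpha\geq\Pr[x'\in H_u]\geq\tfrac1{16}\Phi\big(-2-4c(t+2)\big)\geq e^{-C(1+c^2K)}.\qquad\square$$

### 2.6. Lower bound for arbitrary separation

The coupling just used exists only when $\rho\leq1/2$. In general we argue instead that an isolating family of small VC dimension has a small subfamily that works almost as well. A small number of sets of measure $\alpha$ cannot cover much of the space, and this bounds $\alpha$ from below.

Say that a finite family $\mathcal F$ is an $(a,p)$-*cover* if $\Pr_u[\max_{H\in\mathcal F}\nu_u(H)\geq a]\geq p$.

**Lemma 2.7 (Thinning).** *Let $\mathcal F$ be an $(a,p)$-cover of VC dimension at most $V$, and suppose that $\ell=\log|\mathcal F|\geq100$. Then $\mathcal F$ contains an $(a-1/\ell,\ p-4/\ell)$-cover with at most $\exp\big(C(1+c^2)V^2\log\ell\big)$ members.*

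*Proof.* Let $C_0$ be the constant in Lemma A.1, and put

$$q=8(3C_0V+1),\qquad\sigma^2=\frac1{(1+c^2)q}.$$

Write $u=\sqrt{1-\sigma^2}\,z+\sigma v$, with $z$ and $v$ independent with law $\nu$. Let $P_z=\mathrm E_v\nu_u$.

*Step 1: given $z$, the family splits into few groups of nearly equivalent sets.* Fix $z$. Let $\epsilon_j=2^{-j}(14\ell^3)^{-4}$ for $j\geq0$. Let $\pi_j$ send each member of $\mathcal F$ to a nearest element of an $\epsilon_j$-net, for the distance $P_z(H\triangle H')$, of size at most $\epsilon_j^{-C_0V}$. The *groups* are the fibres of $\pi_0$. Their number is at most $M=\epsilon_0^{-C_0V}$.

At level $j$ there are at most $\epsilon_j^{-3C_0V}$ sets of the form $S=\pi_jH\triangle\pi_{j+1}H$, and each has $P_z(S)\leq2\epsilon_j$. Given $z$, a point drawn from $\nu_u$ is Gaussian, and its squared correlation with $v$ in each coordinate is at most

$$\frac{\rho^2\sigma^2}{1-\rho^2}=c^2\sigma^2\leq\frac1q .$$

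Hypercontractivity from $L^2$ to $L^q$ gives $\mathrm E_v[\nu_u(S)^q]\leq(2\epsilon_j)^{q/2}$. Consequently

$$\Pr_v\left[\nu_u(S)>\epsilon_j^{1/4}\right]\leq\left(\sqrt2\,\epsilon_j^{1/4}\right)^q\leq\epsilon_j^{q/8}=\epsilon_j^{3C_0V+1}.$$

With probability at least $1-\sum_j\epsilon_j\geq1-1/\ell$, none of these events occurs at any level. Since $\mathcal F$ is finite, $\pi_jH$ equals $H$ up to a null set for large $j$. Summing over levels gives $\nu_u(H\triangle\pi_0H)\leq7\epsilon_0^{1/4}$ for all $H$. Thus, with probability at least $1-1/\ell$,

$$|\nu_u(H)-\nu_u(H')|\leq\ell^{-3}\quad\text{whenever $H$ and $H'$ are in the same group.}\tag{2.7}$$

*Step 2: a choice made from $u$ alone is predictable from $z$.* Order $\mathcal F$ uniformly at random, and draw $t$ uniformly from $[a-1/\ell,a]$, independently of everything else. Let $W(u)$ be the first set with $\nu_u(H)\geq t$. It exists with probability at least $p$. Let $\mathcal L(z)$ be the list consisting of the first member of each group.

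For fixed $u$, call $H$ a *record* if $\nu_u(H)$ exceeds the values of all earlier sets. The expected number of records is at most $1+\ell$. Hence the probability that some record has value in $[t-\ell^{-3},t)$ is at most $(1+\ell)\ell^{-2}\leq2/\ell$.

If there is no such record, every set before $W(u)$ has value less than $t-\ell^{-3}$. If (2.7) also holds, none of those sets is in the group of $W(u)$, and so $W(u)\in\mathcal L(z)$. We may therefore fix an order and a value of $t$ for which

$$\Pr[W(u)\text{ exists and lies in }\mathcal L(z)]\geq p-3/\ell.\tag{2.8}$$

*Step 3: a predictable choice takes few values.* The sets $A_H=\{u:W(u)=H\}$ are disjoint. Define $\beta$ by $M\beta^{\sigma^2/2}=\ell^{-2}$, and call $H$ *rare* if $\nu(A_H)<\beta$. Let $\phi_H(z)=\Pr[u\in A_H\mid z]$. Hypercontractivity from $L^{2-\sigma^2}$ to $L^2$ gives

$$\mathrm E\phi_H^2\leq\nu(A_H)^{2/(2-\sigma^2)}\leq\nu(A_H)^{1+\sigma^2/2}.$$

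By the Cauchy–Schwarz inequality,

$$\Pr[W(u)\text{ is rare and lies in }\mathcal L(z)]\leq\Big(M\sum_{H\text{ rare}}\mathrm E\phi_H^2\Big)^{1/2}\leq\big(M\beta^{\sigma^2/2}\big)^{1/2}=\frac1\ell .$$

Together with (2.8), this shows that the sets that are not rare form an $(a-1/\ell,\ p-4/\ell)$-cover. There are at most $1/\beta$ of them, and

$$\log(1/\beta)=2\sigma^{-2}\log(M\ell^2)\leq C(1+c^2)V^2\log\ell.\qquad\square$$

**Corollary 2.8.** *If an $\alpha$-isolating family has VC dimension at most $V\geq1$, then*

$$\log(1/\alpha)\leq C(1+c^2)V^2\log\big(2(1+c^2)V\big).$$

*Proof.* By countability, the family contains a finite $(1/2,\,2/5)$-cover whose members have $\nu(H)\leq\alpha$. Write the bound of Lemma 2.7 as $\exp(D\log\ell)$ with $D\geq e$, and let $\ell_0=100D\log D$.

Apply the lemma repeatedly while $\ell>\ell_0$. Each application at least halves $\ell$, so the values of $1/\ell$ used sum to at most $2/\ell_0\leq0.02$. We end with a $(0.4,\,0.3)$-cover $\mathcal F$ of size at most $e^{\ell_0}$. Then

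$$e^{\ell_0}\alpha\geq\sum_{H\in\mathcal F}\nu(H)=\mathrm E_u\sum_{H\in\mathcal F}\nu_u(H)\geq0.12 .\qquad\square$$

### 2.7. Proof of Theorem 2.2

*Upper bounds.* Lemma 1.1 gives the upper bound in (a). It also gives the one in (b) when $c$ is below any fixed constant, so we may assume that $c$ is large.

Draw one training point from each class. With probability tending to one as $d\to\infty$, uniformly in the means, the query is within $2\sqrt d$ of its own training point and at least $(c-2)\sqrt d\geq c\sqrt d/2$ from the others. Theorem 2.1 then applies with $\gamma=c/4$.

By (2.1), a dimension of $C(1+\log m/c)=C(1+\Lambda c)$ suffices for (1.1).

If $\log(2+\Lambda)\leq c$, use (2.2) with

$$k=3\left\lceil C_1\big(1+\Lambda\log(2+\Lambda)\big)\right\rceil,\qquad\eta=\log(100k).$$

Then $\eta\leq C\log C_1\cdot\log(2+\Lambda)$. For a large absolute constant $C_1$, each term of (2.2) is at most $1/50$. The condition $\eta\leq(\gamma/120)^2$ holds for large $c$, because $\eta=O(c)$.

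*Lower bounds.* Let $k=k^*(m,c)$. If $k>m^{1/20}$, both bounds are immediate, since $\Lambda\leq m^{1/25}\log m$. Otherwise Lemma 2.5 gives an $m^{-1/20}$-isolating family of halfspace preimages, of VC dimension at most $k+2$.

For $c\leq1/2$, Lemma 2.6 gives $k\log(2k)\geq\Lambda/C$, which implies (a). For $c\geq1/2$, Corollary 2.8 gives

$$\log m\leq Cc^2k^2\log(10c^2k).$$

Either $c^2k^2\geq\log m$, or the last logarithm is at most $C\log\log m$. In both cases (b) follows. □

## 3. Discussion and future work

The number of classes does govern the dimension needed for classification, as Durrant and Kabán argued. Whether random projection attains the best dimension depends on the separation. When the class means are closer together than the radius of a class, it is nearly optimal among all measurable maps. When they are far apart, a linear map extracts only about $\log c$ nats of class information per coordinate. A map that also reports how reliable each measurement is can extract of the order of $c$.

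The saving is in coordinates, and hence in classifier parameters per class. It is not a saving in bits, since identifying a class takes of the order of $\log m$ bits in any representation. Our coordinates range over a scale $e^{O(L)}$, a trade of precision for dimension that is familiar from hyperbolic embeddings [16]. The constants in Theorem 2.1 are large, and we make no claim about the time needed to evaluate the map.

The main question left open is the gap in Theorem 2.2(b). We expect the upper bound to be closer to the truth. Lemma 2.7 uses only VC dimension, and it pays one factor of $V$ for the number of groups and another for the small step $\sigma$. Removing the second factor would determine $k^*(m,c)$ up to factors of $\log\log m$ for all $c\geq1/2$.

## Appendix

### A.1. Proof of Lemma 2.5

Terms written $o(1)$ tend to zero as $m\to\infty$, uniformly in everything else. Let $n=\lceil m^{1/4}\rceil$, and let $\mathcal M$ be the set of functions $\psi:\mathbb{R}^k\to\mathbb{R}$ that are maxima of $n^2$ affine functions. For $\psi\in\mathcal M$ let

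$$\mathcal H_\psi=\Big\{\{x:f(g(x))>\psi(g(x))\}:\ f\text{ affine}\Big\}.$$

These sets are preimages of open halfspaces under $\tilde g=(g,\psi\circ g)$. It suffices to show that some $\mathcal H_\psi$ is $m^{-1/20}$-isolating.

For each class $j$, let $\zeta_j$ consist of $n$ *class points* drawn from $\nu_{u_j}$ and $n$ *background points* drawn from $\nu$, all independently given the means. Averaged over the means, the $\zeta_j$ are i.i.d. Set $\chi_\psi(\zeta)=1$ if some member of $\mathcal H_\psi$ contains at least $0.6n$ of the class points of $\zeta$ and none of its background points. Otherwise set $\chi_\psi(\zeta)=0$.

*Step 1: some $\psi$ works for most of the given classes.* Given the means, choose a near-optimal classifier $(f_1,\dots,f_m)$, so that the expected error is at most $1/8$. Draw labels $j,j_1,\dots,j_{n^2}$ independently and uniformly. Put $\psi=\max_if_{j_i}$ and $H=\{f_j\circ g>\psi\circ g\}$.

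By Markov's inequality, class $j$ has error at most $1/3$ with probability at least $5/8$. Except with probability at most $n^2/m$, the label $j$ differs from every $j_i$, and then $H$ contains the decision region of $j$. So $\nu_{u_j}(H)\geq2/3$ with probability at least $5/8-o(1)$.

At any fixed point, at most one of the $n^2+1$ exchangeable scores is strictly largest. Hence $\mathrm E\,\nu(H)\leq n^{-2}$, and $H$ contains a background point of $\zeta_j$ with probability at most $1/n$. It follows that

$$\mathrm E\sup_{\psi\in\mathcal M}\frac1m\sum_{j=1}^m\chi_\psi(\zeta_j)\geq\frac58-o(1).\tag{A.1}$$

*Step 2: counting patterns.* Fix $\zeta_1,\dots,\zeta_m$, and let $w_1,\dots,w_N\in\mathbb{R}^k$ be the images under $g$ of their $N=2mn$ points. The vector $(\chi_\psi(\zeta_j))_j$ is determined by the collection of subsets $\{i:f(w_i)>\psi(w_i)\}$, with $f$ affine.

By Motzkin's transposition theorem, this collection is determined by the signs of $\sum_i\lambda_i\psi(w_i)$, as $\lambda$ ranges over the affine dependencies of the $w_i$ with minimal support. Minimal dependencies suffice because every dependency is a sum of minimal ones with agreeing signs. Each has at most $k+2$ non-zero entries, so up to scaling there are at most $N^{k+2}$ of them.

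The function $\psi$ has $P=n^2(k+1)$ parameters, and $T$ linear forms in $P$ variables have at most $(2T+1)^P$ sign patterns. The affine piece attaining $\psi$ at each $w_i$ is determined by the signs of at most $Nn^4$ linear forms. Once these pieces are fixed, each sum $\sum_i\lambda_i\psi(w_i)$ is a linear form in the parameters.

The logarithm of the number of vectors $(\chi_\psi(\zeta_j))_j$ is therefore

$$O(n^2k^2\log m)=O(m^{3/5}\log m)=o(m).$$

By Lemma A.1(iii) and (A.1), there is a fixed $\psi$ with $\mathrm E\chi_\psi(\zeta_1)\geq5/8-o(1)$.

*Step 3: from samples to measures.* The family $\mathcal H_\psi$ has VC dimension at most $k+2$, and $\sqrt{(k+2)/n}=O(m^{-1/10})$. Apply Lemma A.1(ii) and Markov's inequality to the two samples in $\zeta_1$. With probability $1-o(1)$, all empirical frequencies of members of $\mathcal H_\psi$ are within $m^{-1/20}$ of their probabilities.

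On that event, $\chi_\psi(\zeta_1)=1$ gives a set $H\in\mathcal H_\psi$ with $\nu_{u_1}(H)\geq0.6-m^{-1/20}>1/2$ and $\nu(H)\leq m^{-1/20}$. Such a set therefore exists with probability at least $5/8-o(1)\geq1/2$ over $u_1$. □

### A.2. Standard results

**Lemma A.1 (VC bounds; see [22], Chapter 13).** *There is an absolute constant $C_0$ with the following properties. Let $P$ be a probability measure and $P_n$ the empirical measure of $n$ independent draws from it.*

*(i) For $\epsilon\leq1/2$, a family of VC dimension at most $V\geq1$ has an $\epsilon$-net of size at most $\epsilon^{-C_0V}$ for the distance $P(H\triangle H')$.*

*(ii) For such a family, $\mathrm E\sup_H|P_n(H)-P(H)|\leq C_0\sqrt{V/n}$.*

*(iii) If a family has at most $\Pi$ traces on any $n$ points, the same expectation is at most $C_0\sqrt{\log(2\Pi)/n}$.*

**Lemma A.2 (Gaussian inequalities).** *Let $\xi\sim\nu$, and let $A$ be measurable with $0<\nu(A)<1$.*

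*(i) (Neyman–Pearson.) The function $w\mapsto\Phi^{-1}(\Pr[w+\xi\in A])$ is 1-Lipschitz.*

*(ii) (Isoperimetry; [22], Chapter 10.) If $\nu(A)\geq\Phi(a)$, then $\Pr[\operatorname{dist}(\xi,A)\leq t]\geq\Phi(a+t)$ for $t\geq0$.*

*(iii) (Hypercontractivity; [23], Chapter 11.) Let $T_\varrho f(z)=\mathrm Ef(\varrho z+\sqrt{1-\varrho^2}\,\xi)$. If $1<p\leq q$ and $\varrho^2\leq(p-1)/(q-1)$, then $\|T_\varrho f\|_{L^q(\nu)}\leq\|f\|_{L^p(\nu)}$.*

**Lemma A.3 (Bracketing of halfspaces [20]).** *For every probability measure $P$ on $\mathbb{R}^k$ and every $\epsilon\leq1/2$, there is a family of at most $(k/\epsilon)^{Ck}$ pairs of sets $A^-\subseteq A^+$, with $P(A^+\setminus A^-)\leq\epsilon$, such that every halfspace $H$ satisfies $A^-\subseteq H\subseteq A^+$ for one of the pairs.*
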